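# The Exact Price of Random Fourier Features in Generalized Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian quadrature (GBQ) obtains a closed-form kernel mean for any shift-invariant kernel by using $R$ random Fourier features. Its known error bound multiplies the feature error by $n/\lambda$, where $n$ is the number of nodes and $\lambda$ is the regularizer. We show that, for the same estimator at any fixed confidence level, this factor can be replaced by one of order $(\log(n/\lambda)/\log\log(n/\lambda))^{d/2}$. This holds for every kernel and every fixed set of nodes, and for Matérn kernels the factor is a constant. We then determine the worst case exactly. With noise variance $\sigma^2$, the largest mean squared error that the kernel features can add is asymptotic to

$$\frac{\sigma^2}{8\,d!\,\lambda R}\left(\frac{\log n}{2\log\log n}\right)^d .$$

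In contrast, any rule that sees the kernel only through its random features can need order $n/\lambda$ of them.

## 1 INTRODUCTION

When an integrand is expensive to evaluate, it pays to model it. Bayesian quadrature (BQ) (O'Hagan, 1991; Briol et al., 2019) fits a Gaussian process (GP) to $n$ evaluations of $f$ and integrates the posterior mean to estimate

$$I=\int_{\mathcal X} f(x)p(x)\,dx .$$

This requires integrals of the kernel against $p$, which are rarely known in closed form. Warren, Oliveira, and Ramos (2022) removed this obstacle with GBQ, in which random Fourier features (RFFs) stand in for the kernel and the density inside those integrals.

Their main theorem passes a uniform RFF error bound through the inverse Gram matrix, at the cost of a factor $n/\lambda$. For fixed $\lambda$, it certifies a feature error $\xi$ only when $R$ is at least of order $n^2/\xi^2$. It thus leaves open whether collecting more data makes the features much less reliable.

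We show that the true loss is polylogarithmic. Noise can inflate the kernel norm of the posterior mean to order $\sqrt n$. An integral, however, depends mainly on the frequencies where the Fourier transform of $p$ is large. We prove that no kernel and no design can place more than polylogarithmically many degrees of freedom on a bounded set of frequencies.

**Contributions**

- We replace $n/\lambda$ in the GBQ error bound by a polylogarithmic factor, without changing the estimator or assuming a differentiable kernel. The leading term becomes the posterior standard deviation of the integral (Theorem 3).
- We find the worst-case excess risk over all kernels and fixed designs, including its leading constant (Theorem 4).
- We show that no rule based on the features alone has such a guarantee (Proposition 1).
- For nodes chosen from past observations, we improve the bound and show that a polylogarithmic factor is impossible (Proposition 2).

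## 2 RELATED WORKS

The closest result is Theorem 3 of Warren, Oliveira, and Ramos (2022), which builds on Sutherland and Schneider (2015). We know of no sharper bound for that estimator. Warren and Ramos (2024) give faster spectral BQ algorithms. Zhu and Li (2026) point to amplification by the regularized inverse as an obstacle to analysing such methods. They obtain optimal Sobolev rates for a different estimator, with deterministic features, Matérn or Gaussian weights, and quasi-uniform or i.i.d. nodes. Our results concern arbitrary kernels and nodes.

Most RFF theory approximates the Gram matrix as well. Avron et al. (2017) show that about $n/\lambda$ plain features are sufficient, and in general necessary, for a spectral approximation. Leverage sampling lowers this to about the effective dimension (Avron et al., 2017; Bach, 2017), which can still be of order $n$. Rudi and Rosasco (2017) use about $\sqrt n$ features for regression with i.i.d. inputs. Variance bounds in terms of the kernel norm of the predictor appear in Wang (2019), but with noise this norm can grow polynomially. For general kernels, all of these counts are polynomial in $n$.

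Our main tool is the ridge leverage function of Avron et al. (2017). They bound it for the Gaussian kernel on bounded data, and we adapt their windowing argument to Matérn kernels. Erdélyi, Musco, and Musco (2020) treat Gaussian and Laplace spectral densities. We bound the local mass of this function for every spectral measure, and combine that bound with the classical inequality of Plancherel and Pólya (1937). The idea behind our adaptive lower bound comes from Lattimore (2023).

## 3 PRELIMINARIES

### 3.1 BAYESIAN QUADRATURE

Let $\mathcal X\subset\mathbb R^d$ be compact, with diameter $\ell$ and volume $v>0$. The kernel and the probability density $p$ on $\mathcal X$ have Bochner representations

$$k(x,x')=\int\cos(\omega^\top(x-x'))\,P_k(d\omega),\qquad p(x)=b\int\cos(\rho^\top x)\,P_p(d\rho),$$

where $P_k$ and $P_p$ are symmetric probability measures and $b>0$. This covers uniform densities and centred Gaussian or Student-t densities truncated to $\mathcal X$. Note that $p\le b$ and $bv\ge1$.

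We observe $y_j=f(x_j)+\epsilon_j$ at $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed. The $\epsilon_j$ are independent, centred and $\sigma$-sub-Gaussian. Except in Section 5.2, the nodes are fixed. By conditioning, this includes any design independent of the noise and the features.

Let $K$ be the Gram matrix and $\mathbf k(x)=(k(x,x_j))_j$. For $\lambda>0$, put

$$C=(K+\lambda\mathbf I)^{-1},\qquad T=n/\lambda,\qquad s=\sigma/\sqrt\lambda .$$

The posterior mean is $\mu_n(x)=\mathbf k(x)^\top Cy$, and exact BQ returns $I_n=\int\mu_np$. For real $q\in L^2(\mathcal X)$, let

$$z_q=\int\mathbf k(x)q(x)\,dx,\qquad V(q)=\iint k(x,x')q(x)q(x')\,dx\,dx'-z_q^\top Cz_q .$$

Here $V(q)$ is the GP posterior variance of $\int fq$. Hence $\sqrt V$ is a seminorm and $\sqrt{V(q)}\le\bar\sigma_n\|q\|_1$, where $\bar\sigma_n$ is the largest pointwise posterior standard deviation on $\mathcal X$.

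### 3.2 RANDOM FOURIER FEATURES

Following Rahimi and Recht (2008), draw $\omega_1,\dots,\omega_R\sim P_k$ and $\rho_1,\dots,\rho_Z\sim P_p$, independently of each other and of the data. Set

$$\tilde k(x,x')=\frac1R\sum_{r=1}^R\cos(\omega_r^\top(x-x')),\qquad \tilde p(x)=\frac bZ\sum_{j=1}^Z\cos(\rho_j^\top x).$$

**Definition 1 (GBQ Estimate).** With $\tilde\mu_n(x)=\tilde{\mathbf k}(x)^\top Cy$, the GBQ estimate is $\tilde I=\int_{\mathcal X}\tilde\mu_n\tilde p$.

The Gram matrix is exact here, as in equations (25) and (49) of the supplement of Warren, Oliveira, and Ramos (2022). Their guarantee uses the norm $\|\cdot\|_k$ of the reproducing kernel Hilbert space $\mathcal H_k$ and the quantities

$$\beta_\epsilon(\delta)=\|f\|_\infty+\sigma\sqrt{2\log(n/\delta)},\qquad \beta_k(\delta)=\|f\|_k+s\sqrt{2\log\big(\det(\mathbf I+K/\lambda)^{1/2}/\delta\big)} .$$

**Theorem 1 (Warren, Oliveira, and Ramos (2022, Theorem 3)).** *Let $f\in\mathcal H_k$, and let $k$ and $p$ be twice differentiable at the origin. If $R$ and $Z$ exceed explicit thresholds of order $d/\xi_k^2$ and $d/\xi_p^2$, up to logarithmic factors, then with probability at least $1-\delta$,*

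$$|\tilde I-I|\le\Big(\frac n\lambda\beta_\epsilon(\delta/4)\,\xi_k+\beta_k(\delta/4)\,\bar\sigma_n\Big)(1+bv\xi_p)+\|f\|_\infty bv\xi_p .$$

We also measure the price of the features in mean square. Since $\mathbb E[\tilde I\mid y]=I_n$, the excess risk is

$$\Delta:=\mathbb E(\tilde I-I_n)^2=\mathbb E(\tilde I-I)^2-\mathbb E(I_n-I)^2 .$$

We write $\Delta_{\rm GP}$ for the same quantity when $f\sim\mathcal{GP}(0,k)$ and the noise is $\mathcal N(0,\lambda)$. Such integrands typically lie outside $\mathcal H_k$.

## 4 APPROXIMATION ERROR

### 4.1 CONCENTRATION BOUNDS

We use two known inequalities.

**Lemma 1 (Smale and Zhou (2007, Lemma 2)).** *Let $Y,Y_1,\dots,Y_R$ be i.i.d. in a Hilbert space, with $\|Y\|\le M$ and $\mathbb E\|Y\|^2\le a^2$. With probability at least $1-2e^{-L}$,*

$$\Big\|\frac1R\sum_rY_r-\mathbb EY\Big\|\le a\sqrt{2L/R}+2ML/R .$$

**Lemma 2 (Abbasi-Yadkori (2012, Chapter 3)).** *Suppose each $x_j$ is determined by $y_1,\dots,y_{j-1}$. With probability at least $1-\delta$,*

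$$\epsilon^\top KC\epsilon\le2\sigma^2\log\big(\det(\mathbf I+K/\lambda)^{1/2}/\delta\big).$$

### 4.2 LOCAL LEVERAGE

Let $e_\omega=(e^{i\omega^\top x_j})_{j\le n}$ and $\hat q(\omega)=\int_{\mathcal X}e^{-i\omega^\top x}q(x)\,dx$. The *leverage measure* is

$$\tau(d\omega)=e_\omega^*Ce_\omega\,P_k(d\omega).$$

Its total mass is the effective dimension $\operatorname{tr}(KC)$.

For $a>0$, let $m(a)$ be the least integer $m\ge1$ with $m!\ge a^m\sqrt T$, and put $N=\binom{m(d)+d}{d}$. By Stirling's formula, for fixed $a$ and $d$ as $T\to\infty$,

$$m(a)\sim\Lambda:=\frac{\log T}{2\log\log T},\qquad N\sim\frac{\Lambda^d}{d!}.\tag{1}$$

**Theorem 2 (Local Leverage Bound).** *For every kernel, every set of nodes and every $\lambda>0$:*

1. *Each axis-parallel cube $Q$ of side $4/\ell$ has $\tau(Q)\le N$.*
2. *Every $q\in L^2(\mathcal X)$ satisfies $\int|\hat q|^2d\tau\le\Theta\|q\|_2^2$, with $\Theta=(8\ell)^dN$.*
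3. *Suppose $P_k$ has a positive density $S$ with $S(\omega)\le c(1+|u|)^cS(\omega+u)$ for some $c$ and all $\omega,u$. Then part 2 holds with a $\Theta$ that depends only on $k$ and $\mathcal X$.*

The condition in part 3 holds for every Matérn kernel, since $S(\omega)\propto(a^2+|\omega|^2)^{-\nu-d/2}$. With either value of $\Theta$, define

$$\Gamma=\max\big\{1,\ \min\{\operatorname{tr}(KC),\ b\Theta\}\big\}.$$

Thus $\Gamma=O(\Lambda^d)$ uniformly over kernels and nodes. For a Matérn kernel, $\Gamma$ is bounded uniformly in $n$, $\lambda$ and the nodes. In every dimension, $\Gamma\le n$.

### 4.3 GENERALIZED BAYESIAN QUADRATURE ERROR

**Theorem 3 (Error with Polylogarithmic Amplification).** *Let $f\in\mathcal H_k$, $R,Z\ge1$ and $\delta\in(0,1)$. Put $L=\log(10/\delta)$, $\beta=\|f\|_k+s\sqrt{2L}$, and*

$$\xi_k=\min\left\{\sqrt{\frac5{\delta R}},\ \sqrt{\frac{2L}R}+\frac{2L\sqrt T}R\right\},\qquad\xi_p=\frac{1+\sqrt{2L}}{\sqrt Z}.$$

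*With probability at least $1-\delta$,*

$$|\tilde I-I|\le\beta\sqrt{V(p)}+\big(\|f\|_k+s\sqrt{2L\Gamma}\big)\,\xi_k\,(1+bv\xi_p)+\big(\|f\|_\infty+\beta\bar\sigma_n\big)bv\xi_p .\tag{2}$$

*Moreover,*

$$\Delta\le\frac{\|f\|_k^2+s^2\Gamma}{R}\Big(1+\frac{bv}{\sqrt Z}\Big)^2+\big(\|f\|_k^2+s^2\big)\frac{b^2v^2}Z ,\tag{3}$$

*and $\Delta_{\rm GP}$ satisfies (3) with $\|f\|_k$ replaced by $0$ and $s$ by $1$.*

To compare with Theorem 1, fix $f$, $\delta$ and $\lambda=\sigma^2$. A kernel-feature error $\xi$ now needs $R=O(\Lambda^d/\xi^2)$ in place of order $n^2/\xi^2$. For Matérn kernels it needs $R=O(1/\xi^2)$. This includes Matérn-1/2, which Theorem 1 excludes. In the leading term, the log-determinant has disappeared and $\bar\sigma_n$ has become $\sqrt{V(p)}\le\bar\sigma_n$.

The polylogarithmic factor is the true one.

**Theorem 4 (Exact Worst-Case Excess Risk).** *Fix $\lambda,\sigma>0$, a domain $\mathcal X=-\mathcal X$ with the origin in its interior, and $p$. Let the noise be $\mathcal N(0,\sigma^2)$, and let $R$ and $Z$ depend on $n$. Assume either that $\tilde p=p$, as for the uniform density, or that $Z\ge R$ and $Z\to\infty$. As $n\to\infty$,*

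$$\sup_{k,\;x_1,\dots,x_n}\ \sup_{\|f\|_k\le1}\Delta\ \sim\ \frac{s^2\Lambda^d}{8\,d!\,R},\qquad\qquad\sup_{k,\;x_1,\dots,x_n}\Delta_{\rm GP}\ \sim\ \frac{\Lambda^d}{2\,d!\,R}.$$

*Both statements remain true if $k$ is restricted to infinitely differentiable kernels.*

The constants depend on neither $p$ nor $\mathcal X$. In this setting, the excess risk vanishes uniformly over kernels and designs if and only if $R/(\log n/\log\log n)^d\to\infty$.

Theorems 2 to 4, and the two propositions below, are proved in the supplement.

## 5 LIMITS OF THE GUARANTEE

We now examine three features of Theorem 3. All lower bounds in this section use $\mathcal X=[-1,1]$ and $\tilde p=p=1/2$.

### 5.1 THE EXACT GRAM MATRIX

Call a rule *features-only* if it is a possibly randomized function of the data, $p$, $\lambda$ and $\omega_1,\dots,\omega_R$, with no other access to $k$. BQ with the RFF Gram matrix is an example, with any regularizer computed from these inputs.

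**Proposition 1 (Separation from Features-Only Rules).** *Let $\lambda=\sigma^2$, $R\ge1$, and let $n$ be divisible by $4$. There are nodes, kernels $k_1,k_2$, and integrands with $\|f_i\|_{k_i}\le1$ such that:*

1. *GBQ has mean squared error at most $104\lambda R/n+2/R$ on both problems.*
2. *Every features-only rule has error at least $1/\pi$ with probability at least $2/5$ on one of them.*

So throughout the range $1\ll R\ll n/\lambda$, GBQ can be accurate where every features-only rule fails.

### 5.2 NODES CHOSEN FROM THE OBSERVATIONS

**Proposition 2 (Adaptive Nodes).** *Let each $x_j$ be determined by $y_1,\dots,y_{j-1}$.*

1. *In the general setting of Section 3, (2) holds with $\beta$ replaced by $\beta_k(\delta/5)$, and with $(\|f\|_k+s\sqrt{2L\Gamma})\xi_k$ replaced by*
$$\beta_k(\delta/5)\sqrt{2L/R}+2LT\|y\|_\infty/R .$$
2. *Take $\lambda=1$, standard Gaussian noise and $n=2^j+1\ge3$. The supremum of $\Delta$ over kernels, such designs and $\|f\|_k\le1$ is of order $n/R$.*

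Part 1 moves the factor $n/\lambda$ of Theorem 1 from a term of order $R^{-1/2}$ to one of order $R^{-1}$. Part 2 shows that the polylogarithmic bound cannot extend to all adaptive designs.

### 5.3 THE CONFIDENCE LEVEL

One cannot replace $\xi_k$ by a multiple of $\sqrt{L/R}$. Let $\sigma=0$ and $T\ge4R$, and put half of the nodes at each of $\pm1/2$. Take

$$k(x,x')=T^{-1}+(1-T^{-1})\cos(\pi(x-x')),\qquad f\equiv T^{-1/2}.$$

Then $\|f\|_k=1$, $V(p)\le1/T$ and $K\mathbf 1=\lambda\mathbf 1$. It follows that $\tilde I=R_0\sqrt T/(2R)$, where $R_0\sim\mathrm{Binomial}(R,1/T)$ counts the zero frequencies.

With probability at least $R/(2T)$ we have $R_0\ge1$, and then the error is at least $\sqrt T/(4R)$. For $\delta=R/(4T)$ this equals $1/(8\sqrt{\delta R})$. Both expressions in $\xi_k$ are therefore attained, the second up to a factor of order $L$.

## 6 DISCUSSION

We have determined how much the inverse Gram matrix amplifies the feature error in GBQ. In mean square, the worst case over fixed designs is of order $(\log n/\log\log n)^d$, with an explicit constant. Over adaptive designs it is of order $n$.

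Theorem 4 is asymptotic in fixed dimension, and for large $d$ the effective dimension may be the smaller term in $\Gamma$. The estimator still solves an $n\times n$ system and retains the Monte Carlo rate in $R$. If $p$ can be sampled, averaging $\mu_n$ over draws from $p$ is a different estimator that avoids amplification. Finally, our proofs use independent frequencies. The Halton frequencies in the experiments of Warren, Oliveira, and Ramos (2022) remain to be analysed.

## REFERENCES

Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.

Avron, H., M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh (2017). "Random Fourier Features for Kernel Ridge Regression: Approximation Bounds and Statistical Guarantees." In: *ICML*. arXiv:1804.09893.

Bach, F. (2017). "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions." In: *JMLR* 18.

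Briol, F.-X., C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic (2019). "Probabilistic Integration: A Role in Statistical Computation?" In: *Statistical Science* 34.

Erdélyi, T., C. Musco, and C. Musco (2020). "Fourier Sparse Leverage Scores and Approximate Kernel Learning." arXiv:2006.07340.

Lattimore, T. (2023). "A Lower Bound for Linear and Kernel Regression with Adaptive Covariates." In: *COLT*.

O'Hagan, A. (1991). "Bayes–Hermite Quadrature." In: *Journal of Statistical Planning and Inference* 29.

Plancherel, M. and G. Pólya (1937). "Fonctions entières et intégrales de Fourier multiples." In: *Commentarii Mathematici Helvetici* 9–10.

Rahimi, A. and B. Recht (2008). "Random Features for Large-Scale Kernel Machines." In: *NeurIPS* 20.

Rudi, A. and L. Rosasco (2017). "Generalization Properties of Learning with Random Features." In: *NeurIPS* 30.

Smale, S. and D.-X. Zhou (2007). "Learning Theory Estimates via Integral Operators and Their Approximations." In: *Constructive Approximation* 26.

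Sutherland, D. J. and J. Schneider (2015). "On the Error of Random Fourier Features." In: *UAI*.

Wang, S. (2019). "Simple and Almost Assumption-Free Out-of-Sample Bound for Random Feature Mapping." arXiv:1909.11207.

Warren, H., R. Oliveira, and F. Ramos (2022). "Generalized Bayesian Quadrature with Spectral Kernels." In: *UAI*, PMLR 180.

Warren, H. and F. Ramos (2024). "Fast Fourier Bayesian Quadrature." In: *AISTATS*, PMLR 238.

Zhu, H. and C. Li (2026). "Scalable Bayesian Quadrature via Operator-Adapted Features." arXiv:2610.38212.

---

# Supplementary Materials

## A Proofs of the upper bounds

### A.1 Background

Write $\mathbf f=(f(x_j))_j$ and $m_q=\int k(\cdot,x)q(x)\,dx$. Since $\mathbf f\mathbf f^\top\preceq\|f\|_k^2K$ and $V(q)\ge0$,

$$\mathbf f^\top C\mathbf f\le\|f\|_k^2,\qquad z_q^\top Cz_q\le\|q\|_1^2 .\tag{4}$$

Diagonalizing $K$ gives $CKC\preceq C$, $\lambda C^2\preceq C$ and $\lambda CKC\preceq\mathbf I/4$. Expanding a square gives

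$$V(q)=\min_{w\in\mathbb R^n}\Big\{\Big\|m_q-\sum_jw_jk(\cdot,x_j)\Big\|_k^2+\lambda|w|^2\Big\},\tag{5}$$

with the minimum at $w=Cz_q$.

For real $q$, define

$$g_\omega^q=\Big(\int\cos(\omega^\top(x_j-x))q(x)\,dx\Big)_j=\operatorname{Re}\big(\hat q(\omega)e_\omega\big),\qquad G_q=\int g_\omega^q(g_\omega^q)^\top P_k(d\omega).$$

The vector $g_\omega^q$ has mean $z_q$ under $P_k$, and

$$\int(\tilde\mu_n-\mu_n)q=y^\top Cu_q,\qquad u_q=\frac1R\sum_rg_{\omega_r}^q-z_q .\tag{6}$$

Symmetry of $P_k$ gives $K=\int e_\omega e_\omega^*\,dP_k$. For real $a$ we have $(a^\top g_\omega^q)^2\le|\hat q(\omega)|^2|a^\top e_\omega|^2$. Hence

$$G_q\preceq\|q\|_1^2K,\qquad (g_\omega^q)^\top Cg_\omega^q\le|\hat q(\omega)|^2e_\omega^*Ce_\omega .\tag{7}$$

### A.2 Auxiliary results

**Lemma 3.** *Let $H=\int_Ba_\omega a_\omega^*\,dP_k\preceq K$, where $a_\omega\in\mathbb C^n$. Suppose that every $a_\omega$ with $\omega\in B$ is within distance $\sqrt\lambda$ of a fixed subspace $E$ of dimension at most $D$. Then*

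$$\operatorname{tr}(CH)\le D+1,\qquad\lambda\operatorname{tr}(CHC)\le D/4+1 .$$

*Proof.* Let $A$ be $C^{1/2}$ or $\sqrt\lambda\,C$. In both cases $\|A\|\le\lambda^{-1/2}$. Also $AHA\preceq c\mathbf I$, with $c=1$ and $c=1/4$ respectively. Let $\Pi$ be the orthogonal projection onto $AE$. Then

$$\operatorname{tr}(AHA)=\operatorname{tr}(\Pi AHA)+\int_B|(\mathbf I-\Pi)Aa_\omega|^2dP_k\le cD+1.\qquad\square$$

The next lemma is a form of the Plancherel–Pólya inequality.

**Lemma 4.** *Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $4/\ell$. Then $\sum_Q\sup_Q|\hat q|^2\le(8\ell)^d\|q\|_2^2$.*

*Proof.* Translating $q$ does not change $|\hat q|$, so assume $\mathcal X\subset[-\ell/2,\ell/2]^d$. For $U\subset\{1,\dots,d\}$, let $\partial^U$ differentiate once in each coordinate of $U$. Plancherel's theorem gives $\|\partial^U\hat q\|_2\le(\ell/2)^{|U|}\|\hat q\|_2$. By the Leibniz rule and Cauchy–Schwarz, $h=|\hat q|^2$ satisfies $\|\partial^Uh\|_1\le\ell^{|U|}\|\hat q\|_2^2$.

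On an interval of length $4/\ell$, any smooth $\phi$ satisfies $\sup|\phi|\le\frac\ell4\int|\phi|+\int|\phi'|$. Applying this in each coordinate yields

$$\sup_Qh\le\sum_U(\ell/4)^{d-|U|}\int_Q|\partial^Uh| .$$

Summing over $Q$ gives at most $(5\ell/4)^d(2\pi)^d\|q\|_2^2$, and $5\pi/2<8$. $\square$

### A.3 Proof of Theorem 2

*Part 1.* Let $Q$ have centre $\omega_0$, and choose $x_0$ with $\mathcal X\subset x_0+[-\ell/2,\ell/2]^d$. For $\omega\in Q$ and $x\in\mathcal X$,

$$e^{i\omega^\top x}=e^{i(\omega-\omega_0)^\top x_0}\,e^{i\omega_0^\top x}\,e^{it},\qquad t=(\omega-\omega_0)^\top(x-x_0)\in[-d,d].$$

Let $m=m(d)$. Replacing $e^{it}$ by its Taylor polynomial of degree $m-1$ causes an error of at most $d^m/m!\le T^{-1/2}$. So $e_\omega$ is within $\sqrt{n/T}=\sqrt\lambda$ of the subspace

$$\big\{(e^{i\omega_0^\top x_j}U(x_j))_j:\ U\text{ a complex polynomial of degree below }m\big\}.$$

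Lemma 3 gives $\tau(Q)\le\binom{m-1+d}{d}+1\le N$.

*Part 2.* We have $\int|\hat q|^2d\tau\le\sum_Q\tau(Q)\sup_Q|\hat q|^2$. Apply part 1 and Lemma 4.

*Part 3.* Choose a Schwartz function $\psi$ with $\int\psi(u)e^{iu^\top x}du=1$ for all $x\in\mathcal X$. Then $e_\omega=\int\psi(u)e_{\omega+u}\,du$. For $a\in\mathbb C^n$, Cauchy–Schwarz gives

$$|a^*e_\omega|^2\le a^*Ka\int\frac{|\psi(u)|^2}{S(\omega+u)}\,du\le\frac{c_0}{S(\omega)}\,a^*Ka,$$

where $c_0=c\int|\psi(u)|^2(1+|u|)^cdu$. Taking $a=Ce_\omega$ and using $CKC\preceq C$ shows that $S(\omega)e_\omega^*Ce_\omega\le c_0$. By Plancherel's theorem, $\Theta=(2\pi)^dc_0$ works. $\square$

### A.4 Proof of Theorem 3

Define the norm $\|q\|_*=\max\{\|q\|_1,\|q\|_2/\sqrt b\}$. Since $p\le b$ and $bv\ge1$, we have $\|p\|_*=1$ and $\|q\|_*\le\sqrt v\|q\|_2$. Theorem 2 and (7) give

$$|g_\omega^q|\le\sqrt n\|q\|_*,\qquad G_q\preceq\|q\|_*^2K,\qquad\operatorname{tr}(CG_q)\le\Gamma\|q\|_*^2 .\tag{8}$$

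Decompose the error as

$$\tilde I-I=\int f(\tilde p-p)+\int(\mu_n-f)\tilde p+y^\top Cu_{\tilde p}.\tag{9}$$

We use five events, each of which fails with probability at most $\delta/5=2e^{-L}$.

*The density (one event).* Independence gives $\mathbb E\|\tilde p-p\|_2^2\le b^2v/Z$. Changing one $\rho_j$ changes $\|\tilde p-p\|_2$ by at most $2b\sqrt v/Z$. McDiarmid's inequality therefore gives $\|\tilde p-p\|_2\le b\sqrt v\,\xi_p$. Consequently

$$\|\tilde p-p\|_*\le bv\xi_p,\qquad\|\tilde p\|_*\le1+bv\xi_p .$$

The first term of (9) is at most $\|f\|_\infty bv\xi_p$ in absolute value.

*The posterior mean (one event).* Condition on $\tilde p$ and put $w=Cz_{\tilde p}$. The sub-Gaussian tail bound gives $|w^\top\epsilon|\le\sigma\sqrt{2L}\,|w|$. By (5),

$$\Big|\int(\mu_n-f)\tilde p\Big|\le\beta\sqrt{V(\tilde p)}\le\beta\sqrt{V(p)}+\beta\bar\sigma_nbv\xi_p .$$

*The kernel features (three events).* Still conditioning on $q=\tilde p$, consider the scalar $Y=\mathbf f^\top Cg_\omega^q$ and the vector $Y'=\sqrt\lambda\,Cg_\omega^q$. By (4) and (8),

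$$\mathbb EY^2\le\|f\|_k^2\|q\|_*^2,\qquad|Y|\le\sqrt T\|f\|_k\|q\|_*,$$

$$\mathbb E|Y'|^2\le\Gamma\|q\|_*^2,\qquad|Y'|\le\sqrt T\|q\|_* .$$

Apply Chebyshev's inequality or Lemma 1 to each, according to which expression in $\xi_k$ is smaller. Since $\Gamma\ge1$, this gives

$$|\mathbf f^\top Cu_q|\le\|f\|_k\|q\|_*\xi_k,\qquad\sqrt\lambda\,|Cu_q|\le\sqrt\Gamma\|q\|_*\xi_k .$$

Conditionally on all frequencies, the sub-Gaussian tail bound gives $|\epsilon^\top Cu_q|\le\sigma\sqrt{2L}\,|Cu_q|$. Substituting these bounds into (9) proves (2).

*Mean square.* We have $\mathbb E\,yy^\top\preceq\mathbf f\mathbf f^\top+\sigma^2\mathbf I$. For fixed $q$, (4), (6) and (8) give

$$\mathbb E(y^\top Cu_q)^2\le\frac{\|f\|_k^2+s^2\Gamma}R\|q\|_*^2,\qquad\mathbb E\Big(\int\mu_nq\Big)^2\le(\|f\|_k^2+s^2)\|q\|_*^2 .\tag{10}$$

Under the prior, $\mathbb E\,yy^\top=C^{-1}$, and (10) holds with $\|f\|_k$ replaced by $0$ and $s$ by $1$.

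Now $\tilde I-I_n=y^\top Cu_{\tilde p}+\int\mu_n(\tilde p-p)$. The two terms are orthogonal, because the first is centred given $y$ and $\tilde p$. Also $\mathbb E\|\tilde p-p\|_*^2\le b^2v^2/Z$, so $\mathbb E\|\tilde p\|_*^2\le(1+bv/\sqrt Z)^2$. With (10), this proves (3). $\square$

## B Proof of Theorem 4

### B.1 Reduction to two traces

The term $\int\tilde\mu_n(\tilde p-p)$ is centred given $y$ and the $\omega_r$. By (10), its contribution to $R\Delta$ or $R\Delta_{\rm GP}$ is $O((R+N)/Z)$. This is $o(\Lambda^d)$ when $Z\ge R$ and $Z\to\infty$, so we may assume $\tilde p=p$.

Write $G=G_p$ and $z=z_p$. By (6), $R$ times either excess risk equals $\mathbb E\,y^\top C(G-zz^\top)Cy$. By (4) and (7), uniformly over kernels, nodes and $\|f\|_k\le1$,

$$R\Delta=s^2\lambda\operatorname{tr}(CGC)+O(1),\qquad R\Delta_{\rm GP}=\operatorname{tr}(CG)+O(1).$$

Let $\mathcal E_m$ be the space of real polynomials $U$ on $\mathbb R^d$ of degree at most $m$ with $U(-t)=U(t)$. Its dimension is

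$$D_m=\sum_{j\le m,\ j\text{ even}}\binom{j+d-1}{d-1}\sim\frac{m^d}{2\,d!}.$$

### B.2 The upper bounds

Fix $r>0$ and put $m=m(r\ell)$. For $|\omega|\le r$, replace the cosine in $g_\omega^p$ by its Taylor polynomial of degree below $m$. Each entry changes by at most $(r\ell)^m/m!\le T^{-1/2}$ and becomes an element of $\mathcal E_m$ as a function of $\omega$. So $g_\omega^p$ is within $\sqrt\lambda$ of a fixed subspace of dimension at most $D_m$. Since $G\preceq K$, Lemma 3 applies to the part of $G$ with $|\omega|\le r$.

By (7) and Theorem 2, the rest of $G$ contributes at most $N\varepsilon_r$ to either trace. Here $\varepsilon_r$ is the sum of $\sup_Q|\hat p|^2$ over the grid cubes not contained in the ball of radius $r$. Thus

$$\operatorname{tr}(CG)\le D_m+1+N\varepsilon_r,\qquad\lambda\operatorname{tr}(CGC)\le D_m/4+1+N\varepsilon_r .$$

Divide by $\Lambda^d$ and let $n\to\infty$, using (1). Then let $r\to\infty$. Lemma 4 gives $\varepsilon_r\to0$, which proves both upper bounds.

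### B.3 Small frequencies that the nodes can resolve

Choose $a>0$ with $[-a,a]^d\subset\mathcal X$ and fix $\eta\in(0,1)$. For large $n$, put

$$m=\lfloor(1-\eta)\Lambda\rfloor,\qquad D=D_m,\qquad h=a/m,\qquad\kappa=h/\log m,\qquad\mathcal G=h\{-m,\dots,m\}^d .$$

Take Fekete points $t_1,\dots,t_D\in[-1,1]^d$ for $\mathcal E_m$, that is, points maximizing the absolute interpolation determinant. By Cramer's rule, the Lagrange polynomials $U_j\in\mathcal E_m$ satisfy $U_j(t_l)=\delta_{jl}$ and $|U_j|\le1$ on $[-1,1]^d$. Applying $\sin$ and $\arcsin$ coordinatewise, define

$$\theta_j=h^{-1}\arcsin(\kappa t_j),\qquad\Psi_j(\omega)=U_j\big(\sin(h\omega)/\kappa\big).$$

Then $\|\theta_j\|_\infty\le\pi/(2\log m)$ and $\Psi_j(\theta_l)=\delta_{jl}$.

The Chebyshev growth bound, applied on lines through the origin, gives $|\Psi_j|\le(2/\kappa)^m$ everywhere. Each $\Psi_j$ is a real, even trigonometric polynomial with frequencies in $\mathcal G$. By Parseval's identity, its Fourier coefficients $B_{jx}$ satisfy

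$$\Psi_j(\omega)=\sum_{x\in\mathcal G}B_{jx}\cos(\omega^\top x),\qquad\sum_xB_{jx}^2\le(2/\kappa)^{2m}.$$

Let $\Phi=(\cos(\theta_l^\top x))_{x\in\mathcal G,\,l\le D}$. Then $B\Phi=\mathbf I$. Since $2m\log(2/\kappa)\sim(1-\eta)\log n$,

$$\Phi^\top\Phi\succeq D^{-1}(\kappa/2)^{2m}\,\mathbf I=n^{-1+\eta+o(1)}\,\mathbf I.\tag{11}$$

Both designs below contain $n_0=\lfloor n/(2|\mathcal G|)\rfloor=n^{1-o(1)}$ copies of each point of $\mathcal G$. Nodes not otherwise assigned are placed at the origin. Both designs are symmetric under $x\mapsto-x$, and both kernels are finite convex combinations of cosines.

For such a kernel, $K=FF^\top+F_sF_s^\top$. The columns of $F$ and $F_s$ are the cosine and sine features at the nodes, scaled by the square roots of their weights. Symmetry gives $F_s^\top F=0$, so $CF=F(F^\top F+\lambda\mathbf I)^{-1}$. With $W=(\mathbf I+F^\top F/\lambda)^{-1}$, it follows that

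$$F^\top CF=\mathbf I-W,\qquad\lambda F^\top C^2F=W-W^2 .$$

Since $p$ is even, $g_\omega^p=\hat p(\omega)(\cos(\omega^\top x_j))_j$. Also $\hat p(\theta_l)\to1$ uniformly in $l$. Let $J$ project onto the coordinates belonging to $\theta_1,\dots,\theta_D$. Then $G\succeq(1-o(1))FJF^\top$, and so

$$\operatorname{tr}(CG)\ge(1-o(1))\operatorname{tr}J(\mathbf I-W),\qquad\lambda\operatorname{tr}(CGC)\ge(1-o(1))\operatorname{tr}J(W-W^2).\tag{12}$$

### B.4 The lower bound under the prior

Take $k(x,x')=D^{-1}\sum_l\cos(\theta_l^\top(x-x'))$, so that $J=\mathbf I$. By (11),

$$F^\top F\succeq n_0\Phi^\top\Phi/D\succeq n^{\eta-o(1)}\mathbf I .$$

Hence $\|W\|\to0$, and (12) gives $\operatorname{tr}(CG)\ge(1-o(1))D$. Since $D\sim(1-\eta)^d\Lambda^d/(2\,d!)$ and $\eta$ is arbitrary, the claim for $\Delta_{\rm GP}$ follows.

### B.5 The lower bound for a fixed integrand

Now we need $D$ eigenvalues of $W$ close to $1/2$. We give each $\theta_l$ a heavier alias that agrees with it on the grid. A few extra nodes then distinguish the two at exactly the level of the regularizer.

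Let $n_1=\lceil\lambda Dm\rceil$, and define $\gamma\in(0,1]$ by

$$2n_1\gamma^2\,m^{-1}(1-m^{-1})=\lambda D .\tag{13}$$

Choose $a_1,\dots,a_D\in(0,a)$ such that $1,a_1/h,\dots,a_D/h$ are rationally independent. Add $n_1$ copies of each of the points $\pm x_j'$, where $x_j'=(a_j,0,\dots,0)$. This uses $2n_1D=n^{o(1)}$ nodes.

For integers $M_l$, put $\Omega_l=\theta_l+(2\pi M_l/h,0,\dots,0)$ and

$$k(x,x')=\frac1D\sum_{l=1}^D\Big[\frac1m\cos(\theta_l^\top(x-x'))+\Big(1-\frac1m\Big)\cos(\Omega_l^\top(x-x'))\Big].$$

On $\mathcal G$ we have $\cos(\Omega_l^\top x)=\cos(\theta_l^\top x)$. For large $n$, the numbers $\cos(\theta_l^\top x_j')-\gamma\delta_{jl}$ lie in $[-1,1]$. By Kronecker's theorem, $M_l$ can be chosen so that $\cos(\Omega_l^\top x_j')$ approximates these numbers arbitrarily well, simultaneously for all $j$. The matrix $W$ is continuous in $F$, and we take a supremum over kernels at each fixed $n$. We may therefore evaluate the right side of (12) at the limiting $F$.

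Let $\alpha,\alpha'\in\mathbb R^D$ be the coefficients of the $\theta$-columns and the $\Omega$-columns. Make the orthogonal change of variables

$$c=\sqrt{m^{-1}}\,\alpha+\sqrt{1-m^{-1}}\,\alpha',\qquad c'=\sqrt{1-m^{-1}}\,\alpha-\sqrt{m^{-1}}\,\alpha'.$$

The entries of $F(\alpha,\alpha')$ at grid nodes depend only on $c$. When $c=0$, the entry at $\pm x_j'$ is $\gamma\sqrt{m^{-1}(1-m^{-1})/D}\;c_j'$. By (13), in the coordinates $(c,c')$,

$$\frac{F^\top F}\lambda=\begin{pmatrix}A_1&A_2\\A_2^\top&\mathbf I\end{pmatrix}.$$

The grid rows and (11) give $A_1\succeq n^{\eta-o(1)}\mathbf I$. Only the extra rows contribute to $A_2$, and each row has norm at most one. Hence $\|A_2\|\le2n_1D/\lambda=n^{o(1)}$.

The block inversion formula now gives $\|W-\operatorname{diag}(0,\mathbf I/2)\|\to0$. The $c'$-block of $J$ is $(1-m^{-1})\mathbf I$. Therefore $\operatorname{tr}J(W-W^2)=(1/4+o(1))D$, and (12) yields

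$$\lambda\operatorname{tr}(CGC)\ge(1-o(1))\,(1-\eta)^d\,\frac{\Lambda^d}{8\,d!}.$$

Taking $f=0$ and letting $\eta\to0$ completes the proof. The kernels in B.4 and B.5 are infinitely differentiable. $\square$

## C Proofs for Section 5

### C.1 Proof of Proposition 1

Let $M=4\lceil\sqrt R\rceil$ and $t=\sin(\pi/(2M))$, so that $1/(64R)\le t^2\le\pi^2/(64R)$. Put $n/4$ nodes at each of $\pm1$ and $\pm(1-1/M)$. With $\Omega_1=2\pi M$ and $\Omega_2=\pi M$, define

$$k_i(x,x')=(1-t^2)\cos\big(\tfrac\pi2(x-x')\big)+t^2\cos(\Omega_i(x-x')),$$

$$f_i(x)=\tfrac12(-1)^{i+1}\cos\big(\tfrac\pi2x\big)-\tfrac t2\cos(\Omega_ix).$$

Then $\|f_i\|_{k_i}^2=\frac1{4(1-t^2)}+\frac14\le1$, and the two integrals are $1/\pi$ and $-1/\pi$.

At $|x|=1$ and $|x|=1-1/M$, the cosines of frequency $\pi/2$, $\Omega_1$ and $\Omega_2$ take the values $(0,t)$, $(1,1)$ and $(1,-1)$. So $f_1$ and $f_2$ agree at every node.

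*Part 1.* Give each node at $\pm(1-1/M)$ the weight $4/(\pi tn)$, and each node at $\pm1$ the weight $(-1)^i4/(\pi tn)$. This rule integrates the four features of $k_i$ exactly. By (5),

$$V(p)\le\frac{16\lambda}{\pi^2t^2n}\le\frac{104\lambda R}n .$$

Equation (5) also gives $\mathbb E(I_n-I)^2\le V(p)$. Since $K$ has rank at most four, (4), (6) and (7) give $R\Delta\le1+\lambda\operatorname{tr}(CKC)\le2$.

*Part 2.* In both problems, all frequencies equal $\pm\pi/2$ with probability $(1-t^2)^R\ge1-\pi^2/64>4/5$. On that event, the input of a features-only rule has the same law in both problems. Any output is at distance at least $1/\pi$ from one of the two integrals. The two failure probabilities therefore sum to more than $4/5$. $\square$

### C.2 Proof of Proposition 2

*Part 1.* Let $\mathcal S:\mathcal H_k\to\mathbb R^n$ be evaluation at the nodes, and let $\Sigma=\mathcal S^*\mathcal S+\lambda\mathbf I$. Then

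$$z_q^\top C\epsilon=\langle m_q,\Sigma^{-1}\mathcal S^*\epsilon\rangle_k,\qquad V(q)=\lambda\|\Sigma^{-1/2}m_q\|_k^2,\qquad\|\Sigma^{-1/2}\mathcal S^*\epsilon\|_k^2=\epsilon^\top KC\epsilon .$$

Work on the event of Lemma 2 at level $\delta/5$. Cauchy–Schwarz and (5) give $|\int(\mu_n-f)q|\le\beta_k(\delta/5)\sqrt{V(q)}$ for all $q$. Since $CKC\preceq KC/\lambda$, we also have $\|\mu_n\|_k\le\beta_k(\delta/5)$.

Condition on the data and on $q=\tilde p$. The variable $y^\top Cg_\omega^q$ has second moment at most $\|q\|_1^2\|\mu_n\|_k^2$ and absolute value at most $T\|y\|_\infty\|q\|_1$. Apply Lemma 1 to the last term of (9), and bound $\tilde p-p$ as in A.4.

*Part 2.* For the upper bound,

$$R\Delta\le\mathbb E\|\mu_n\|_k^2\le\mathbb E(1+|\epsilon|/2)^2\le2+n/2 .$$

For the lower bound, take $f=0$ and $D=n-1$. Let $H$ be a $D\times D$ Hadamard matrix whose first column is $\mathbf 1$. For rationally independent $\theta_1,\dots,\theta_D>0$ and large $M$, set

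$$k(x,x')=\tfrac12\cos\big(\tfrac\pi2(x-x')\big)+\frac1{2D}\sum_l\cos(M\theta_l(x-x')).$$

By Kronecker's theorem, the flow $t\mapsto(e^{it\theta_l})_l$ comes within any given distance of every point of the torus during every sufficiently long time interval. So for each $u\in\{\pm1\}^D$ and $x^*\in\{0,1\}$, there are points $x\in\mathcal X$ with $x\to x^*$ and $(e^{iM\theta_lx})_l\to u$ as $M\to\infty$.

Choose the first $D$ nodes with $x^*=1$ and with $u$ running through the rows of $H$. Their Gram matrix tends to $(\mathbf 1\mathbf 1^\top+\mathbf I)/2$. Put

$$a=H^\top\big(\tfrac12\mathbf 1\mathbf 1^\top+\tfrac32\mathbf I\big)^{-1}(y_1,\dots,y_D)^\top .$$

Choose the last node with $x^*=0$ and $u=\operatorname{sign}(a)$. Its vector of kernel values against the earlier nodes tends to $Hu/(2D)$. By block inversion, the last entry of $Cy$ tends to

$$\alpha_n=\frac{y_n-\|a\|_1/(2D)}{c},\qquad c\in[1,2].$$

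Each of $a_2,\dots,a_D$ has law $\mathcal N(0,4D/9)$, and $y_n$ is centred. Hence $\mathbb E\alpha_n^2\ge(\mathbb E\|a\|_1)^2/(16D^2)$, which is at least a constant multiple of $n$.

Finally, $y^\top Cg_\omega^p$ tends to $2\alpha_n/\pi$ when $|\omega|=\pi/2$, which has probability $1/2$. At the other frequencies it tends to zero, because $\hat p(M\theta_l)\to0$. Its variance given $y$ therefore tends to $\alpha_n^2/\pi^2$. Fatou's lemma gives $\liminf_{M\to\infty}R\Delta\ge\mathbb E\alpha_n^2/\pi^2$, which completes the proof. $\square$
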